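# When Is Two-Sample Testing Easier than Estimation under Adversarial Losses? A Sharp Exponent for Convex Classes of Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much easier two-sample testing is than estimation when both are measured by the same adversarial loss (integral probability metric). The densities range over a convex, uniformly bounded class that has a central point, and the discriminators have bounded variance. We prove a finite-sample inequality that bounds the detection boundary for $n$ observations by the estimation risk for many more than $n$ observations. Its only other inputs are the Rademacher type $r$ of the class and the cotype $s$ of the loss. If the estimation rate is $n^{-a}$ with $0<a<1/2$, the detection boundary is $O(n^{-b})$, up to a factor $\log n$ when $s>2$, where
$$b=\frac{a+\eta}{1+2\eta},\qquad \eta=\max\Big\{0,\ \frac1s-\frac{1-2a}{r}\Big\}.$$
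For every $(a,r,s)$ we construct an example in which this exponent cannot be improved. These parameters therefore guarantee a polynomial advantage for testing exactly when $2a>1-r/s$. Every convex class has type 1. Hence, under total variation, the $L^2$ distance and all other losses of cotype 2, testing beats every estimation rate $n^{-a}$ with $1/4<a<1/2$, with no smoothness assumption. The tests come from a minimax theorem and are not claimed to be computationally efficient.

## 1 Introduction

A two-sample test decides whether two samples come from the same population. One can always do this by estimating both populations and comparing the estimates. A basic finding of minimax testing theory is that this is often wasteful, because differences far below the estimation error can still be detected (Ingster and Suslina, 2003).

Tang and Yang (2023) established this phenomenon for adversarial losses with $\gamma$-smooth discriminators and bounded $\alpha$-smooth densities in dimension $d$. Up to logarithms, their detection boundary is $n^{-2(\alpha+\gamma)/(4\alpha+d)}\vee n^{-1/2}$, whereas the estimation rate is $n^{-(\alpha+\gamma)/(2\alpha+d)}\vee n^{-1/2}$ (Uppal et al., 2019). They present the comparison as support for the common belief that testing is the easier task. As in most such comparisons, the two rates are computed separately in a convenient basis. This leaves open which properties of the loss and the density class cause the gap, and whether it persists when no such basis exists.

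The closest general results concern Euclidean loss. Gerber and Polyanskiy (2024) observed in several models that the sample complexities at accuracy $\epsilon$ satisfy $n_{\rm test}\asymp\sqrt{n_{\rm est}}/\epsilon$. In the Gaussian sequence model, Jia and Polyanskiy (2025) proved the inequality $\gtrsim$, up to logarithms, for orthosymmetric convex sets. That direction limits the advantage of testing. The direction $\lesssim$, which asserts an advantage, holds for quadratically convex orthosymmetric sets (Donoho et al., 1990; Neykov, 2023), and more generally when projection estimators are rate optimal. It fails for $\ell_1$-bodies (Baraud, 2002; Jia and Polyanskiy, 2025). Bun et al. (2026) give general sample complexity bounds for identity testing against bounded discriminators. The preprint arXiv:2612.47594 characterizes Gaussian detection radii, up to constants, by a variational problem over priors. We know of no earlier bound that turns an estimation rate into a strictly faster testing rate for general convex classes and adversarial losses.

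In this work we prove such a bound and show that its exponent is optimal. The idea is to add up independent copies of an undetectable difference. The sum of $M$ copies may be easy to detect, but we show that it remains hard to estimate. The type of the class says how much the sum must be shrunk to fit into the class. The cotype of the loss says how large the sum is. A hard testing problem with $n$ observations thus produces a hard estimation problem with $nM^{2/r}$ observations.

Sections 2 and 3 give the definitions, and Section 4 states the three lemmas behind the argument. Section 5 contains the main theorems, and Section 6 applies them. All proofs are in the Appendix.

## 2 Adversarial Losses

Let $\mu$ be a known probability measure with $L^2(\mu)$ separable, and let $L_0^2$ be the subspace of mean-zero functions. A discriminator class $\mathcal F\subset L^2(\mu)$ defines a seminorm on $L^2_0$ and an adversarial loss,
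$$\|\theta\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\int f\theta\,d\mu\Big|,\qquad d_{\mathcal F}(p,q)=\|p-q\|_{\mathcal F}.$$
We assume throughout that $\operatorname{Var}_\mu(f)\le\sigma^2<\infty$ for all $f\in\mathcal F$, so that $\|\theta\|_{\mathcal F}\le\sigma\|\theta\|_2$.

Let $\mathcal P$ be a convex class of $\mu$-densities bounded by $B$. The set of differences $K=\mathcal P-\mathcal P$ is convex and symmetric. We observe $n$ independent draws from each of $p,q\in\mathcal P$. For $\delta\in(0,1/3]$, the *detection boundary* $\Delta_n(\delta)$ is the infimum of the $\Delta>0$ for which some randomized test satisfies
$$\sup_{p=q}\mathbb P(\text{reject})+\sup_{d_{\mathcal F}(p,q)\ge\Delta}\mathbb P(\text{accept})\le\delta .$$
We call the left side the *total error*, and write $\Delta_n=\Delta_n(1/3)$.

Fix $0<\lambda\le 1/(2B)$ and let $\mathcal P_\lambda=1+\lambda K$. This is a class of densities with values in $[1/2,3/2]$. Its minimax estimation risk from $n$ observations is
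$$R_n=\inf_{\hat p}\sup_{p\in\mathcal P_\lambda}\mathbb E\,d_{\mathcal F}(\hat p,p),$$
where $\hat p$ takes values in $1+L^2_0$. For non-integer $n$ we set $R_n=R_{\lceil n\rceil}$.

We call $\mathcal P$ *central* if $\mathcal P_\lambda\subset\mathcal P$ for some $\lambda$, and in that case we use such a $\lambda$. Then $R_n$ is at most the minimax risk over $\mathcal P$ itself. Every class symmetric about the density $1$ is central. So is every class $\{p\le B,\ N(p)\le L\}$, where $N$ is a seminorm, $B>1$ and $N(1)<L$. Centrality is needed only to read $R_n$ as a bound in terms of $\mathcal P$.

## 3 Type and Cotype

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs, and let $\|\theta\|_K=\inf\{c>0:\theta\in cK\}$.

The class has *type* $r\in[1,2]$ with constant $T\ge1$ if
$$\mathbb E\Big\|\sum_{j=1}^M\varepsilon_j\theta_j\Big\|_K\le TM^{1/r}\qquad\text{for all }M\text{ and all }\theta_j\in K. \tag{1}$$
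The loss has *cotype* $s\in[2,\infty)$ with constant $U\ge1$ if
$$\mathbb E\Big\|\sum_{j=1}^M\varepsilon_j\theta_j\Big\|_{\mathcal F}\ge \frac{M^{1/s}}U\qquad\text{for all }M\text{ and all }\theta_j\in L_0^2\text{ with }\|\theta_j\|_{\mathcal F}\ge1. \tag{2}$$

These conditions follow from the usual notions of type and cotype. We use the following standard facts (Ledoux and Talagrand, 1991, Chapter 9). For $1\le\kappa<\infty$, the space $L^\kappa$ has type $\min(\kappa,2)$ and cotype $\max(\kappa,2)$. Type 2 is preserved by $\ell_2$-sums. The dual of a space of type $s/(s-1)$ has cotype $s$.

By the triangle inequality, **every convex class has type 1**. Type 2 holds, for example, for the densities in a ball of the Sobolev space $W^{\alpha,\kappa}$ on the $d$-torus, provided $2\le\kappa<\infty$, $\alpha\kappa>d$ and $1$ is interior to the ball.

A loss has cotype 2 whenever it is equivalent to the norm of a linear image of $p-q$ in a Hilbert space or in $L^1$. This covers total variation, the $L^2$ distance, maximum mean discrepancies, Sobolev losses and the sliced 1-Wasserstein distance. By the wavelet expansion, it also covers Hölder losses of non-integer order on the torus.

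## 4 Sums of Undetectable Differences

The central part of the argument takes place in the white noise experiment $\mathcal G_t$. There one observes
$$Y_t(g)=t\langle\theta,g\rangle+Z_t(g),\qquad g\in L^2(\mu),$$
where $Z_t$ is a centered Gaussian process with covariance $t\langle g,h\rangle$. All our priors have finite support. The experiment then reduces to observing $\sqrt t\,\theta+Z$, where $Z$ is a standard Gaussian vector in a finite-dimensional subspace containing the support. We write $W_2$ for the quadratic Wasserstein distance between the laws of two random vectors.

The first lemma expresses undetectability in terms of transportation.

**Lemma 1.** *Let $\Theta=-\Theta\subset L_0^2$. Suppose every test of $\theta=0$ against $\theta\in\Theta$ in $\mathcal G_t$ has total error greater than $\delta_0>0$. Then some symmetric, finitely supported prior on $\Theta$ satisfies*
$$W_2^2(\sqrt t\,\theta+Z,\ Z)\le 8\log(2/\delta_0).$$

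A total variation bound becomes useless after a few copies of $\theta$ are added. A transportation bound does not, and it controls the posterior mean of the sum.

**Lemma 2.** *Let $\theta$ take finitely many values and satisfy $W_2(\sqrt t\,\theta+Z,Z)\le w$. Let $S$ be the sum of $M$ independent copies of $\theta$, and let $J$ be a function of $S$ with entropy $H(J)$. If $Y_{t/4}$ is observed with signal $S$, then*
$$\mathbb E\big\|\mathbb E[S\mid J,Y_{t/4}]\big\|_2^2\le\frac{4M^2w^2+8H(J)}t .$$

The third lemma says that a quantity with small $L^2$ norm cannot approximate the sum in the adversarial loss. Put
$$\ell(M)=1+\Big(\frac12-\frac1s\Big)\log M,$$
so that $\ell\equiv1$ when $s=2$.

**Lemma 3.** *Assume (2). Let $\theta_1,\dots,\theta_M\in L^2_0$ satisfy $\|\theta_j\|_{\mathcal F}\ge\Delta>0$. Then every map $y:\{\pm1\}^M\to L_0^2$ satisfies*
$$\Delta\le \frac{32U\ell(M)}{M^{1/s}}\,\mathbb E\Big\|\sum_j\varepsilon_j\theta_j-y(\varepsilon)\Big\|_{\mathcal F}+\frac{4U\sigma}{\sqrt M}\big(\mathbb E\|y(\varepsilon)\|_2^2\big)^{1/2}.$$

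## 5 Minimax Two-Sample Test

For $a\in(0,1/2)$, $r\in[1,2]$ and $s\in[2,\infty)$, define
$$\eta=\max\Big\{0,\ \frac1s-\frac{1-2a}r\Big\},\qquad b=\frac{a+\eta}{1+2\eta}. \tag{3}$$
Then $a\le b<1/2$, and $b>a$ if and only if $2a>1-r/s$. We begin with the lower bound, which shows that no exponent larger than $b$ can be deduced from $(a,r,s)$.

**Theorem 1.** *For every $(a,r,s)$ as above, there are a central convex class of type $r$, consisting of densities on $[0,1]$ bounded by 2, and a loss of cotype $s$ with $\sigma=1$, such that:*

1. *the minimax estimation risk over the class is $O(n^{-a})$;*
2. *$\Delta_n\gtrsim n^{-b}$ for all large $n$.*

*When $s=2$, the loss can be taken to be the $L^2$ distance.*

Our main result is the following upper bound.

**Theorem 2.** *Let $\mathcal P$ be a convex class of uniformly bounded densities of type $r$. Let the loss have cotype $s$, with discriminators of variance at most $\sigma^2$. Then for all integers $n,M\ge1$ and all $\delta\in(0,1/3]$,*
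$$\Delta_n(\delta)\le C\left[\ell(M)\,M^{\frac1r-\frac1s}\,R_{nM^{2/r}}+\sigma\sqrt{\frac{M\log(1/\delta)}n}\right], \tag{4}$$
*where $R$ is the estimation risk over $\mathcal P_\lambda$ and $C$ depends only on $\lambda,T,U$.*

The choice $M=1$ says that testing is no harder than estimation. A larger $M$ gives the test the accuracy of an estimator that has more data than the test does.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose $R_n\lesssim n^{-a}$ with $a\in(0,1/2)$. Then $\Delta_n\lesssim n^{-b}$ if $s=2$ or $\eta=0$, and $\Delta_n\lesssim n^{-b}\log n$ otherwise.*

Together, the two theorems give a dichotomy for central classes.

- If $2a>1-r/s$, every class and loss with these parameters admits a test that is polynomially faster than $n^{-a}$.
- If $2a\le1-r/s$, there is an example with $\Delta_n\asymp R_n\asymp n^{-a}$. The lower bound on $R_n$ follows from Theorem 1 and (4) with $M=1$.

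**Remark 1.** Inequality (4) also holds for signal detection in $\mathcal G_n$ over any symmetric convex set $K$, with $R_n$ the estimation risk over $K$ in $\mathcal G_n$. The proof is the same, without the two passages between sampling and white noise. For the body $\{\sum_i i|\theta_i|\le1\}$ under Euclidean loss, Jia and Polyanskiy (2025) found the estimation exponent $3/8$ and the testing exponent $5/12$, up to logarithms. This was their counterexample to $n_{\rm test}\asymp\sqrt{n_{\rm est}}/\epsilon$. Formula (3) with $(a,r,s)=(3/8,1,2)$ gives $b=5/12$. So no symmetric convex set with the same estimation exponent has a worse testing exponent.

**Remark 2.** The exponent $b$ is sharp in the worst case, and a particular problem can be easier. One can then apply (4) to pieces of the loss.

Consider the periodic version of the setting of Tang and Yang (2023). Apply (4) with $r=1$, $s=2$ and $M=\lceil2^{ld/2}\rceil$ to the $L^2$ norm of the $l$-th dyadic frequency block, for which $R_m\lesssim(2^{ld}/m)^{1/2}$. This gives the boundary $2^{ld/4}\sqrt{\log(1/\delta_l)/n}$ for that block. Take $\delta_l=2^{-|l-l_0|}/9$ and reject if any block $l\le l_1$ rejects. Under the Sobolev loss of order $\gamma$,
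$$\Delta_n\lesssim\sum_{l\le l_1}2^{l(d/4-\gamma)}\sqrt{\frac{1+|l-l_0|}{n}}+2^{-l_1(\alpha+\gamma)}.$$
Choose $2^{l_1}\asymp n^{2/(4\alpha+d)}$, with $l_0=l_1$ if $\gamma<d/4$ and $l_0=0$ if $\gamma>d/4$. This recovers their rate for every $\gamma\ne d/4$.

## 6 Application

The first application assumes nothing about the type of the class.

**Corollary 2.** *Let $\mathcal P$ be a central convex class of uniformly bounded densities, and let the loss have cotype 2 and $\sigma<\infty$. If $\mathcal P$ can be estimated at rate $n^{-a}$ with $1/4<a<1/2$, then*
$$\Delta_n\lesssim n^{-\frac34+\frac1{8a}}=o(n^{-a}).$$
*For the $L^2$ loss, neither this exponent nor the threshold $1/4$ can be improved.*

The second extends one half of the Gerber–Polyanskiy relation to adversarial losses. Let $n_{\rm test}(\epsilon)$ and $n_{\rm est}(\epsilon)$ be the least $n$ with $\Delta_n\le\epsilon$ and with $R_n\le\epsilon$, respectively.

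**Corollary 3.** *Under the assumptions of Theorem 2 with $r=s=2$ and $\sigma\le1$, there are $c,C>0$ depending only on $\lambda,T,U$ such that*
$$n_{\rm test}(\epsilon)\le C\Big(\epsilon^{-1}\sqrt{n_{\rm est}(c\epsilon)}+\epsilon^{-2}\Big),\qquad0<\epsilon\le1.$$

The third bounds the detection boundary by metric entropy alone. It does not require centrality.

**Corollary 4.** *Let $\mathcal P$ be a convex class of uniformly bounded densities whose $L^2$ covering numbers satisfy $\log N(\epsilon)\lesssim\epsilon^{-v}$ with $0<v<2$. Under the $L^2$ loss, and hence under every loss with $\sigma<\infty$,*
$$\Delta_n\lesssim n^{-\frac12+\frac v8}.$$

The same entropy bound gives the estimation rate $n^{-1/(2+v)}$, which is slower for every $v\in(0,2)$.

For example, take all mixtures of a family of uniformly bounded densities with $L^2$ covering numbers $O(\epsilon^{-V})$. Then $v=2V/(V+2)$ (Ball and Pajor, 1990; van der Vaart and Wellner, 1996, Theorem 2.6.9). Two unknown mixtures can therefore be distinguished at separation $n^{-(V+4)/(4V+8)}$, compared with the estimation bound $n^{-(V+2)/(4V+4)}$.

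## 7 Conclusion

For central convex classes of bounded densities and discriminators of bounded variance, we have determined the best testing exponent that follows from an estimation rate, the type of the class and the cotype of the loss. Three questions remain open. We do not know whether the logarithm for $s>2$ is necessary. We do not know whether an efficient estimator can be turned into an efficient test attaining (4). Our proof also uses the upper bound on the densities, so it does not cover distribution-free testing.

# Appendix

**Notations.** We write $\|\cdot\|_\kappa$ for the norm of $L^\kappa(\mu)$, $|\cdot|_\kappa$ for the $\ell_\kappa$ norm of a coefficient vector, and $\mathrm{KL}$ for relative entropy. We use three published results.

- **(F1)** (Kraft, 1955.) For a simple null $P_0$ and a dominated set of alternatives, the infimum of the total error equals the supremum of $\int\min(dP_0,dP)$ over finite mixtures $P$ of alternatives.
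- **(F2)** (Talagrand, 1996.) If $\Gamma$ is Gaussian with identity covariance, then $W_2^2(P,\Gamma)\le2\,\mathrm{KL}(P\|\Gamma)$ for every $P$.
- **(F3)** (Guo et al., 2005.) For a signal $S$ with finitely many values, the relative entropy of the law of $Y_t$ from its law under the zero signal equals $\frac12\int_0^t\mathbb E\|\mathbb E[S\mid Y_u]\|_2^2\,du$. The integrand is nondecreasing.

## A Proof for Two-Sample Test

### A.1 Proof of Theorem 1

The class is a variant of the sparse bodies studied by Lepski and Spokoiny (1999) and Baraud (2002). We use the Walsh basis to keep the densities bounded, and we design the discriminators to have the required cotype.

If $1/s-(1-2a)/r<0$, move $r$ and $s$ toward 2 until this quantity vanishes. This is possible because it equals $a$ at $r=s=2$. The change strengthens (1) and (2) and leaves $b=a$. We may therefore assume
$$\eta=\frac1s-\frac{1-2a}r\ge0 .$$

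**Construction.** Let $\mu$ be Lebesgue measure and let $\psi_i$ be the Walsh functions. For $l\ge1$, block $l$ consists of the $N_l=2^l$ indices $2^l\le i<2^{l+1}$. Its functions take values $\pm1$ and are constant on dyadic intervals of length $1/(2N_l)$. We work in the closed span of these blocks and write $\theta^{(l)}$ for the component of $\theta$ in block $l$.

Define a sparsity $k_l$, a sample size $n_l$ and an amplitude $\beta_l$ by
$$\begin{aligned}
&k_l=N_l^{1/2},&&n_l^{1-2b}=k_l,&&\beta_l=n_l^{-1/2}&&\text{if }\eta>0,\\
&k_l=N_l^{1/3},&&n_l^{1-2b}=lk_l,&&\beta_l=(l/n_l)^{1/2}&&\text{if }\eta=0.
\end{aligned}$$
In both cases $\sqrt{k_l}\,\beta_l=n_l^{-b}$, $n_l\ge N_l^{1/3}$, and $n_{l+1}/n_l$ is bounded. Put $\rho_l=k_l^{1/r}\beta_l$, $\omega_l=k_l^{1/2-1/s}$ and $s'=s/(s-1)$. Fix $\kappa>6/b$ and define
$$K_0=\Big\{\theta:\ \sum_l\frac{|\theta^{(l)}|_r^r}{\rho_l^r}\le1,\quad\sum_lN_l^{4/\kappa}\|\theta^{(l)}\|_\kappa^2\le c_0^2\Big\},$$
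$$\mathcal F=\Big\{f:\ \|f\|_2\le1,\quad\sum_l\frac{|f^{(l)}|_{s'}^{s'}}{\omega_l^{s'}}\le1\Big\}.$$

Since $\|\theta^{(l)}\|_\infty\le(2N_l)^{1/\kappa}\|\theta^{(l)}\|_\kappa$, the Cauchy–Schwarz inequality gives $\|\theta\|_\infty\le1$ on $K_0$ when $c_0$ is small. Thus $\mathcal P=1+K_0$ is a central convex class with $B=2$.

The gauge of $K_0$ is the maximum of a norm of type $r$ and a norm of type 2, so (1) holds. The gauge of $\mathcal F$ has type $s'$ for the same reason, so (2) holds by duality. When $s=2$, the loss on $\mathcal P$ is the $L^2$ distance.

**Estimation.** We follow the thresholding analysis of Donoho and Johnstone (1994). By Hölder's inequality,
$$\|\theta\|_{\mathcal F}^s\le\sum_l\omega_l^s|\theta^{(l)}|_s^s. \tag{5}$$
With $m$ observations, the empirical coefficients are $\theta_i+\xi_i$, and Hoeffding's inequality gives $\mathbb P(\sqrt m|\xi_i|>x)\le2e^{-x^2/2}$. Soft-threshold block $l$ at level $\tau_l/\sqrt m$. The error in coordinate $i$ is at most
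$$\min(|\theta_i|,2\tau_l/\sqrt m)+(|\xi_i|-\tau_l/\sqrt m)_+.$$
Hence
$$e_l:=\omega_l^s\,\mathbb E|\hat\theta^{(l)}-\theta^{(l)}|_s^s\lesssim\omega_l^s|\theta^{(l)}|_r^r\Big(\frac{\tau_l}{\sqrt m}\Big)^{s-r}+\omega_l^sN_lm^{-s/2}e^{-\tau_l^2/2}, \tag{6}$$
where the first term is absent if $\tau_l=0$.

Suppose $\eta>0$. Put $m_l=n_lk_l^{2/r}$ and $x_l=m_l/m$. The identity $b=a+\eta(1-2b)$ gives
$$\omega_lN_l^{1/s}=m_l^{1/2-a},\qquad\rho_l^r=N_lm_l^{-r/2}.$$
If $x_l\le1$, take $\tau_l=0$. Then $e_l\lesssim m^{-as}x_l^{s(1/2-a)}$. If $x_l>1$, take $\tau_l^2=r\log x_l$. Then
$$e_l\lesssim m^{-as}x_l^{s(1/2-a)-r/2}(1+\log x_l)^s=m^{-as}x_l^{-rs\eta/2}(1+\log x_l)^s.$$
The sequence $x_l$ is geometric, so $\sum_le_l\lesssim m^{-as}$.

Suppose $\eta=0$. Then $s-r=2as$ and $\omega_l^s\rho_l^rl^{as}=1$. Take $\tau_l^2=C_1l$ with $C_1$ large. The first terms in (6) sum to at most a constant times $m^{-as}\sum_l|\theta^{(l)}|_r^r/\rho_l^r\le m^{-as}$. The second terms sum to $O(m^{-s/2})$.

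In either case, replace $\hat\theta$ by a nearly closest element of $K_0$ in the weighted $\ell_s$ norm appearing in (5). The resulting estimator has risk $O(m^{-a})$.

**Testing.** Given $n$, let $l$ be the least index with $n_l\ge n$, so that $n_l\asymp n$. We drop the subscript from $k_l,N_l,\beta_l$. Let
$$\theta=\frac\beta4\sum_{i\in\text{block }l}\zeta_i\psi_i,$$
where the $\zeta_i$ are independent, equal to each of $\pm1$ with probability $k/(2N)$, and zero otherwise.

Let $E$ be the event that $\theta\in K_0$ and the number of nonzero $\zeta_i$ lies in $[k/2,2k]$. The condition on this number holds with probability tending to one, and it implies $|\theta|_r\le\rho_l$. Khintchine's inequality gives
$$\mathbb E\|\theta\|_\kappa\lesssim\sqrt k\beta\le N^{-b/3}=o(N^{-2/\kappa}).$$
Thus $\mathbb P(E)\to1$. On $E$, the function $f=(2\sqrt k)^{-1}\sum_i\zeta_i\psi_i$ lies in $\mathcal F$, so
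$$\|\theta\|_{\mathcal F}\ge\sqrt k\beta/16\gtrsim n^{-b}.$$

Compare $(p,q)=(1,1)$ with $(1+\theta,1)$, where $\theta$ is drawn conditionally on $E$. Let $\theta,\theta'$ now denote independent unconditioned copies. The chi-square divergence between the two laws of the data satisfies
$$1+\chi^2\le\frac{\mathbb Ee^{n\langle\theta,\theta'\rangle}}{\mathbb P(E)^2}\le\frac1{\mathbb P(E)^2}\exp\Big\{\frac{k^2}N\Big(\cosh\frac{n\beta^2}{16}-1\Big)\Big\}.$$
If $\eta>0$, the exponent is at most $\cosh(1/16)-1$. If $\eta=0$, it is at most $2^{-l/3}e^{l/16}$, which tends to zero. So $\chi^2\le1/4$ for large $n$, and every test has total error at least $1-\frac12\sqrt{\chi^2}\ge3/4$. ∎

### A.2 Proof of Theorem 2

We pass between sampling and white noise with the following lemma. It rests on the classical correspondence between Gaussian and Poisson exponentials, and we use it only as a tool.

**Lemma 4.**

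1. *Let $t=\lambda n/4$ and $\Theta\subset K$. Suppose some test of $\theta=0$ against $\Theta$ in $\mathcal G_t$ has total error at most $\delta_0$, where $\delta_0>0$. Then some two-sample test over $\mathcal P$ of $p=q$ against $p-q\in\Theta$ has total error at most $8\delta_0+4e^{-n/2}$.*
2. *Let $\vartheta\in L_0^2$ be random with finitely many values and $\|\vartheta\|_\infty\le1/2$. Given $\vartheta$, let $X_1,\dots,X_m$ be i.i.d. with density $1+\vartheta$, and let $Y_{2m}$ have signal $\vartheta$. Then*
$$\mathbb E\|\mathbb E[\vartheta\mid X_1,\dots,X_m]\|_2^2\le2\,\mathbb E\|\mathbb E[\vartheta\mid Y_{2m}]\|_2^2.$$

Put $L=\log(1/\delta)>1$. If $n<6L$, then (4) follows from the trivial bound $\Delta_n(\delta)\le\sigma B$. So assume $n\ge6L$, which gives $4e^{-n/2}\le4\delta^3\le\delta/2$.

Fix any $\Delta$ with $0<\Delta<\Delta_n(\delta)$. Let $t=\lambda n/4$ and $\Theta=\{\theta\in K:\|\theta\|_{\mathcal F}\ge\Delta\}$.

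**Step 1: an undetectable difference.** By Lemma 4(1), every test of $0$ against $\Theta$ in $\mathcal G_t$ has total error greater than $\delta/16$. Lemma 1 gives a symmetric, finitely supported prior $\pi$ on $\Theta$ with
$$w^2:=W_2^2(\sqrt t\,\theta+Z,Z)\le8\log(32/\delta)\le40L.$$

**Step 2: an estimation problem.** Let $\theta_1,\dots,\theta_M$ be i.i.d. from $\pi$, and put $S=\sum_j\varepsilon_j\theta_j$. By symmetry, $S$ is a sum of $M$ independent draws from $\pi$. Define
$$J=\max\Big\{1,\Big\lceil\frac{\|S\|_K}{TM^{1/r}}\Big\rceil\Big\},\qquad A=\frac{8T}\lambda,\qquad\vartheta=\frac S{AJM^{1/r}}.$$
By (1), $\mathbb EJ\le2$. Comparing the law of $J$ with the distribution $(2^{-j})_{j\ge1}$ gives $H(J)\le2\log2$. Also $\|\vartheta\|_K\le\lambda/8$, so $1+\vartheta\in\mathcal P_\lambda$.

Draw $m=\lceil nM^{2/r}\rceil$ observations from $1+\vartheta$, and set
$$\hat S=\mathbb E[S\mid J,X_1,\dots,X_m].$$

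**Step 3: $\hat S$ is accurate in the loss.** Condition on $J$. For any estimator $\hat\vartheta$, Jensen's inequality gives
$$\|\hat\vartheta-\mathbb E[\vartheta\mid J,X]\|_{\mathcal F}\le\mathbb E\big[\|\hat\vartheta-\vartheta\|_{\mathcal F}\mid J,X\big].$$
By the triangle inequality, the posterior mean of $\vartheta$ has conditional risk at most $2R_m$. Rescaling and averaging over $J$ gives
$$\mathbb E\|S-\hat S\|_{\mathcal F}\le4AM^{1/r}R_m. \tag{7}$$

**Step 4: $\hat S$ is small in $L^2$.** Given $J$, observing $\vartheta$ in $\mathcal G_{2m}$ is the same as observing $S$ in $\mathcal G_u$, where
$$u=\frac{2m}{A^2J^2M^{2/r}}\le\frac{4n}{A^2}\le\frac t4.$$
Apply Lemma 4(2) conditionally on $J$, then the monotonicity in (F3), and then Lemma 2. This gives
$$\mathbb E\|\hat S\|_2^2\le\frac{8M^2w^2+16H(J)}t\le\frac{344M^2L}t. \tag{8}$$

**Step 5: conclusion.** Apply Lemma 3 conditionally on $\theta_1,\dots,\theta_M$, with $y(\varepsilon)=\mathbb E[\hat S\mid\theta_1,\dots,\theta_M,\varepsilon]$. Take expectations and use Jensen's inequality together with (7) and (8):
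$$\Delta\le128\,UA\,\ell(M)M^{\frac1r-\frac1s}R_m+4U\sigma\sqrt{\frac{344ML}t}.$$
Letting $\Delta$ increase to $\Delta_n(\delta)$ proves (4). ∎

### A.3 Proof of the corollaries

*Corollary 1.* If $\eta=0$, take $M=1$. Otherwise (4) reads $\Delta_n\lesssim\ell(M)M^{-\eta}n^{-a}+\sqrt{M/n}$. Take $M=\lceil n^{1-2b}\rceil$ and use $a+\eta(1-2b)=b$.

*Corollary 2.* Apply Corollary 1 and Theorem 1 with $r=1$ and $s=2$. Here $\eta=(2a-1/2)_+$.

*Corollary 3.* Take $M=\lfloor c_1n\epsilon^2\rfloor$, with $c_1$ so small that the second term of (4) contributes at most $\epsilon/2$. If $n$ is a sufficiently large multiple of $\epsilon^{-1}\sqrt{n_{\rm est}(c\epsilon)}+\epsilon^{-2}$, then $M\ge1$ and $nM\ge n_{\rm est}(c\epsilon)$. For small $c$, the first term also contributes at most $\epsilon/2$.

*Corollary 4.* The class $\mathcal P_\lambda$ has $L^2$ entropy $O(\epsilon^{-v})$, and its densities lie in $[1/2,3/2]$. Such a class has $L^2$ minimax risk $O(n^{-1/(2+v)})$ (Birgé, 1983; Yang and Barron, 1999). Apply Corollary 1 with $a=1/(2+v)$, $r=1$ and $s=2$. ∎

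## B Proof of Technical Results

### B.1 Proof of Lemma 1

We use a transportation inequality twice, in the manner of Marton (1986). By (F1), there is a finitely supported prior $\pi_0$ on $\Theta$ whose mixture likelihood ratio $\Lambda$ satisfies
$$\varrho:=\int\min(\Lambda,1)\,d\Gamma\ge\delta_0/2.$$
Here $\Gamma$ is the standard Gaussian law on the span of the support.

Let $Q$ be the joint law of $\theta\sim\pi_0$ and $Y=\sqrt t\,\theta+Z$. Define a probability measure $\tilde Q$ by
$$d\tilde Q=\varrho^{-1}\min\{1,1/\Lambda(Y)\}\,dQ,$$
and let $\pi_1$ and $\tilde Q_Y$ be its marginals.

The density of $\tilde Q_Y$ with respect to $\Gamma$ is $\min(\Lambda,1)/\varrho\le1/\varrho$. By (F2),
$$W_2^2(\tilde Q_Y,\Gamma)\le2\log(1/\varrho).$$

Next, $\mathrm{KL}(\tilde Q\|Q)\le\log(1/\varrho)$, so the chain rule gives
$$\int\mathrm{KL}\big(\tilde Q_{Y\mid\theta}\,\big\|\,N(\sqrt t\,\theta,I)\big)\,d\pi_1(\theta)\le\log(1/\varrho).$$
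Apply (F2) for each $\theta$ and mix the couplings over $\pi_1$. The law of $\sqrt t\,\theta+Z$ under $\pi_1$ is then within squared distance $2\log(1/\varrho)$ of $\tilde Q_Y$.

The triangle inequality proves the claimed bound for $\pi_1$. The reflection of $\pi_1$ satisfies the same bound. By convexity of $W_2^2$, so does the average of the two. ∎

### B.2 Proof of Lemma 2

Let $S_j$ be the sum of the first $j$ copies. Adding the same independent vector to both arguments does not increase $W_2$. Therefore
$$W_2(\sqrt tS_j+Z,\ \sqrt tS_{j-1}+Z)\le w,$$
and the triangle inequality gives $W_2(\sqrt tS+Z,Z)\le Mw$.

Let $(V,V')$ be an optimal coupling of these last two vectors, and let $Z'$ be an independent standard Gaussian vector. By joint convexity of relative entropy,
$$\mathrm{KL}\big(\mathrm{law}(V+Z')\,\|\,\mathrm{law}(V'+Z')\big)\le\tfrac12\mathbb E\|V-V'\|_2^2\le\tfrac12M^2w^2.$$
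The left side equals $\mathrm{KL}(P\|P_0)$, where $P$ and $P_0$ are the laws of $Y_{t/2}$ with signals $S$ and $0$.

Let $P_J$ be the law of $Y_{t/2}$ given $J$. Then
$$\mathbb E\,\mathrm{KL}(P_J\|P_0)=\mathrm{KL}(P\|P_0)+I(J;Y_{t/2})\le\tfrac12M^2w^2+H(J).$$
Apply (F3) conditionally on $J$ and keep only the integral over $[t/4,t/2]$. This shows that the left side is at least $\frac t8\,\mathbb E\|\mathbb E[S\mid J,Y_{t/4}]\|_2^2$. ∎

### B.3 Proof of Lemma 3

Write $S=\sum_j\varepsilon_j\theta_j$ and $v^2=\mathbb E\|y\|_2^2$. Expand $y=\sum_{k\ge0}y^{[k]}$ into parts that are homogeneous of degree $k$ in the signs, with $y^{[1]}=\sum_j\varepsilon_jy_j$. By orthogonality, $\sum_j\|y_j\|_2^2\le v^2$. Hence at least $M/2$ indices satisfy $\|y_j\|_{\mathcal F}\le\sigma v\sqrt{2/M}$.

If $\sigma v\sqrt{2/M}>\Delta/2$, the lemma holds because of its second term. Otherwise these indices satisfy $\|\theta_j-y_j\|_{\mathcal F}\ge\Delta/2$. Discard the other indices by Jensen's inequality and use (2):
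$$\mathbb E\|S-y^{[1]}\|_{\mathcal F}\ge\frac{M^{1/s}\Delta}{4U}. \tag{9}$$

To compare $S-y^{[1]}$ with $S-y$, we adapt Pisier's argument for bounding the Rademacher projection (Pisier, 1989, Chapter 2). Let $D=\lceil3\ell(M)\rceil$. By Bernstein's inequality, every polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le2D\sup_{[-1/2,1/2]}|P|$. The Hahn–Banach theorem then gives a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2D$, whose moments $c_k=\int z^k\,d\nu(z)$ satisfy
$$c_k=\mathbf 1\{k=1\}\quad(k\le D),\qquad|c_k|\le D2^{-D}\quad(k>D).$$

Let $N_z$ be the operator that multiplies the part of degree $k$ by $z^k$. For $|z|\le1$ it averages over independent flips of the signs, so it does not increase $\mathbb E\|\cdot\|_{\mathcal F}$. Moreover,
$$\int N_z(S-y)\,d\nu(z)=S-y^{[1]}-\sum_{k>D}c_ky^{[k]}.$$
Bounding the last sum in $L^2$ by orthogonality gives
$$\mathbb E\|S-y^{[1]}\|_{\mathcal F}\le2D\,\mathbb E\|S-y\|_{\mathcal F}+D2^{-D}\sigma v.$$
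Finally, $D\le4\ell(M)$ and $D2^{-D}\le2e^{-D/3}\le M^{1/s-1/2}$. Combining this with (9) proves the lemma. ∎

### B.4 Proof of Lemma 4

If $0\preceq G\preceq G'$ are matrices, their entrywise exponentials satisfy
$$(e^{G_{ij}})\preceq(e^{G'_{ij}}). \tag{10}$$
Indeed, the difference is the entrywise product of $(e^{G_{ij}})$ and $(e^{G'_{ij}-G_{ij}}-1)$. Both factors, and hence their product, are positive semidefinite by the Schur product theorem.

For bounded $g$ and $u>0$, define in $\mathcal G_t$
$$\Phi_g=\exp\Big\{\frac utY_t(g)-\frac{u^2}{2t}\|g\|_2^2\Big\}.$$
Then
$$\mathbb E_\theta\Phi_g\Phi_h=\exp\Big\{u\langle\theta,g+h\rangle+\frac{u^2}t\langle g,h\rangle\Big\}. \tag{11}$$

**Part 1.** Let $u=n/4$, so that $t=\lambda u$. Suppose first that the two samples $(X_i)$ and $(X_j')$ have independent Poisson$(u)$ sizes. Put
$$\Psi_g=\prod_i(1+g(X_i))\prod_j(1-g(X_j')).$$
With $\theta=p-q$,
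$$\mathbb E\Psi_g\Psi_h=\exp\Big\{u\langle\theta,g+h\rangle+u\int gh\,(p+q)\,d\mu\Big\}.$$
We have $p+q\le1/\lambda=u/t$, and $\Phi_0=\Psi_0=1$. Consider any finite combination $\Phi=\sum_ic_i\Phi_{g_i}$ and its counterpart $\Psi=\sum_ic_i\Psi_{g_i}$. By (10) and (11),
$$\mathbb E_{p,q}(\Psi-c)^2\le\mathbb E_{p-q}(\Phi-c)^2\qquad\text{for all }c\in\mathbb R\text{ and }p,q\in\mathcal P. \tag{12}$$

Let $\phi\in[0,1]$ be the given test. Such combinations $\Phi$ are dense in $L^4$ of the null law (Janson, 1997, Chapter 2). By the Cauchy–Schwarz inequality,
$$\mathbb E_\theta(\Phi-\phi)^2\le e^{t\|\theta\|_2^2/2}\big(\mathbb E_0(\Phi-\phi)^4\big)^{1/2}.$$
Since $K$ is bounded, we can choose $\Phi$ with
$$\mathbb E_0\Phi^2+\sup_{\theta\in\Theta}\mathbb E_\theta(\Phi-1)^2\le2\delta_0.$$
By (12) and Markov's inequality, rejecting when $\Psi\ge1/2$ has total error at most $8\delta_0$.

With samples of size $n$, draw the two Poisson sizes and use that many observations. Accept if either size exceeds $n$. Each size does so with probability at most $e^{u(e-1)-n}\le e^{-n/2}$. This adds at most $4e^{-n/2}$ to the total error.

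**Part 2.** Let $\mathcal N$ be a Poisson process with intensity $m(1+\vartheta)\mu$, and now put $\Psi_g=e^{-m\int g\,d\mu}\prod_{x\in\mathcal N}(1+g(x))$. Then
$$\mathbb E[\Psi_g\Psi_h\mid\vartheta]=\exp\Big\{m\langle\vartheta,g+h\rangle+m\int gh\,(1+\vartheta)\,d\mu\Big\}.$$
Compare this with (11) for $u=m$ and $t=2m$. Since $1+\vartheta\ge1/2$, inequality (10) now gives the reverse comparison,
$$\mathbb E[(\Phi-c)^2\mid\vartheta]\le\mathbb E[(\Psi-c)^2\mid\vartheta].$$
Here $c$ may depend on $\vartheta$.

The span of the $\Psi_g$ with $-1\le g\le0$ is an algebra of bounded functions that contains the constants and generates the $\sigma$-field of $\mathcal N$. It is therefore dense in $L^2$ of the law of $\mathcal N$. Hence each coordinate $\langle\vartheta,e\rangle$ has no larger minimum mean squared error from $Y_{2m}$ than from $\mathcal N$. Summing over an orthonormal basis of the span of the values of $\vartheta$ gives
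$$\mathbb E\|\mathbb E[\vartheta\mid\mathcal N]\|_2^2\le\mathbb E\|\mathbb E[\vartheta\mid Y_{2m}]\|_2^2.$$

The number of points of $\mathcal N$ is independent of $\vartheta$. It is at least $m$ with probability at least $1/2$, because a Poisson variable with integer mean $m$ has median $m$. Additional observations can only increase the second moment of the posterior mean. So the left side is at least $\frac12\mathbb E\|\mathbb E[\vartheta\mid X_1,\dots,X_m]\|_2^2$. ∎
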